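# A short proof of ergodicity for the adaptive RJ-MCMC sampler of loss-based BART copula models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional copulas describe how dependence changes with a covariate. Basu, Leisen, Villa and Wilson (2025) fit them with Bayesian additive regression trees and an adaptive reversible jump sampler. Their main theorem states that this sampler satisfies diminishing adaptation and containment. We give a short proof that invokes no outside theorem. Both conditions are read off a single formula, the density of an accepted move, and both come with explicit rates. We also show that the hypothesis of uniformly bounded proposal densities must be understood as a two-sided bound: whenever the lower bound fails, the theorem is false.

## 1 Introduction

A copula separates the dependence between random variables from their marginal laws (Sklar 1959), and a conditional copula lets that dependence vary with a covariate (Patton 2006). Basu et al. (2025) model the copula parameter by Bayesian additive regression trees (BART; Chipman et al. 1998, 2010), with the loss-based tree prior of Serafini et al. (2024). As the model is not conjugate, they update each tree by reversible jump Markov chain Monte Carlo (RJ-MCMC; Green 1995), learning the proposal variances from past states.

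Adaptation of this kind goes back to Haario et al. (2001), who treated bounded targets with bounded support. Roberts and Rosenthal (2007) reduced the ergodicity of an adaptive sampler to two conditions, diminishing adaptation and containment; Laitinen and Vihola (2024) give a recent account of the theory. Chotard (2026) verifies such conditions from continuity and boundedness in probability, given that each fixed kernel is ergodic. For the tree sampler, the only earlier argument we know is that of Basu et al. (2025, Theorem 4.1). It starts from two-sided bounds on all acceptance ratios. Diminishing adaptation is then derived from a matrix recursion and dominated convergence, and containment from irreducibility, aperiodicity and the theory of small sets.

In this article we dispense with those steps by working with the density of an accepted move. That density is the minimum of two terms, each linear in a proposal density. It therefore changes by no larger a factor than the proposals do, which gives diminishing adaptation. It also dominates a fixed multiple of the conditional posterior of the new values. One grow move followed by $n-1$ prune moves thus erases the starting point with probability bounded away from zero, which gives containment. We need no uniform lower bound on the prior or the likelihood, and no continuity of either.

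The ingredients have precedents. Descending to the smallest model is the strategy of Andrieu and Doucet (1999), and Basu et al. also use it. Minorising an accepted move by the target is familiar from Tierney (1994) and Mengersen and Tweedie (1996). Lipschitz dependence of a Metropolis kernel on its proposal covariance appears in Haario et al. (2001), and the pairwise form of the sample variance in Hoeffding (1948). Our contribution is the short argument that combines them, together with the exact range of validity of the theorem.

Sections 2 and 3 fix the model. Section 4 describes the sampler and states the results, and Section 5 concludes. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Conditional copula

The data are pseudo observations $(u_{1i},u_{2i})$ with covariates $x_i$, for $1\le i\le n$. The $i$-th pair has density $c(u_{1i},u_{2i}\mid\theta(x_i))$, where $c(\cdot,\cdot\mid\theta)$ is a parametric family of copula densities.

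### 2.2 Loss-based BART

A regression tree $T$ is a binary tree with a splitting rule at each internal node. Its $n_L(T)$ leaves divide $\{1,\dots,n\}$ into sets $I_1,\dots,I_{n_L(T)}$ and carry values $M=(\mu_1,\dots,\mu_{n_L(T)})$. We write $g(x_i,T,M)=\mu_j$ for $i\in I_j$. Let $\mathcal T$ be the set of trees with no empty leaf. The tree with one leaf is called *trivial*.

Splitting rules have a law $\pi_{\rm rule}$, which may be discrete or continuous. Let $\lambda$ be the measure on trees that counts shapes and draws their rules from $\pi_{\rm rule}$. The loss-based prior on $\mathcal T$ is proportional to $e^{-\omega n_L(T)-\zeta\Delta(T)}\lambda(dT)$, where $\Delta(T)$ measures the left–right imbalance of the shape. Given $T$, the leaf values are independent with density $\pi_0$. With $D=\{\pi_0>0\}$, the state space is
$$\mathcal S=\{(T,M):T\in\mathcal T,\ M\in D^{n_L(T)}\}.$$

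## 3 Conditional Copula Modelling

The copula parameter is a link function $h$ applied to a sum of trees. The theorem of Basu et al. concerns the update of one tree, with the hyperparameters and the other trees held fixed. Let $R_i$ be the contribution of the other trees at $x_i$. For non-empty $I\subseteq\{1,\dots,n\}$, define a probability density on $D$ by
$$f_I(\mu)=\frac{1}{Z_I}\,\pi_0(\mu)\prod_{i\in I}c\big(u_{1i},u_{2i}\mid h(R_i+\mu)\big).$$
The normalising constant $Z_I$ is positive and finite under Assumption 4.1 below. The target distribution is then
$$\pi(dT,dM)\propto w(T)\,\lambda(dT)\prod_j f_{I_j}(\mu_j)\,d\mu_j,\qquad w(T)=e^{-\omega n_L(T)-\zeta\Delta(T)}\prod_j Z_{I_j}.$$

## 4 RJ-MCMC for Parameter Estimation

### 4.1 Proposal for RJ-MCMC

Let $\gamma=(\gamma_I)$ list a proposal variance for each non-empty $I$. The kernel $\mathcal K_\gamma$ chooses one of four moves with fixed probabilities $p_{\rm G},p_{\rm P},p_{\rm C},p_{\rm S}$.

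- **Grow** splits a uniformly chosen leaf by a rule drawn from $\pi_{\rm rule}$. The two new values are independent normal variables centred at the old value.
- **Prune** chooses uniformly among the $n_P(T)$ nodes whose children are both leaves, and merges these children. The new value is normal, centred at the size-weighted mean of the two old values.
- **Change** and **swap** are Metropolis–Hastings updates of the splitting rules. They keep $M$ and do not involve $\gamma$.

A new leaf with index set $I$ uses the variance $\gamma_I$. The chain stays where it is if the move is unavailable or the candidate lies outside $\mathcal S$. In particular, a prune move leaves a trivial tree unchanged.

We treat grow and prune together. Either move picks a tree $T^*$ without reference to $\gamma$. It then replaces the values $y$ of the removed leaves by values $z$, drawn from a Gaussian density $q_\gamma(z\mid y)$. Write $q_\gamma(y\mid z)$ for the corresponding density of the reverse move. Let $f(y)$ and $f^*(z)$ be the products of the densities $f_I$ over the removed and the created leaves. The acceptance probability is
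$$\alpha_\gamma=\min\left\{1,\ \rho\,\frac{f^*(z)\,q_\gamma(y\mid z)}{f(y)\,q_\gamma(z\mid y)}\right\}.\tag{1}$$
Here
$$\rho=\frac{p_{\rm P}\,w(T^*)/n_P(T^*)}{p_{\rm G}\,w(T)/n_L(T)}$$
for a grow move, and the reverse prune move has the reciprocal factor. The ratios written out by Basu et al. are the case $p_{\rm G}=p_{\rm P}$.

Let $\beta$ be the probability that a rule drawn at the root produces two non-empty leaves. Throughout, $p_{\rm G},p_{\rm P},\beta>0$, since otherwise a chain started at a trivial tree never moves.

For the first $\eta_0\ge1$ iterations all variances equal a constant $v_0>0$. Put $V_i^r=g(x_i,T^r,M^r)$, where $(T^r,M^r)$ is the state at iteration $r$, and fix $\epsilon>0$. At iteration $\eta>\eta_0$ the sampler uses
$$\Gamma_I^\eta=\frac{2.4^2}{|I|^3}\sum_{i,i'\in I}[C^\eta]_{ii'},\qquad C^\eta=\operatorname{Cov}(V^1,\dots,V^\eta)+\epsilon\mathbf I_n,$$
where the sample covariance has divisor $\eta-1$. Let $W_I^r=|I|^{-1}\sum_{i\in I}V_i^r$. By bilinearity, the same rule reads
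$$\Gamma_I^\eta=\frac{2.4^2}{|I|}\left(v_I^\eta+\frac{\epsilon}{|I|}\right),\qquad v_I^\eta=\binom{\eta}{2}^{-1}\sum_{r<r'\le\eta}\frac{(W_I^r-W_I^{r'})^2}{2},\tag{2}$$
because $v_I^\eta$ is the sample variance of $W_I^1,\dots,W_I^\eta$. Let $\mathcal Y$ consist of the initial vector of variances and all vectors that (2) produces from sequences of states. Their entries are at least $v_-=\min\{v_0,\,2.4^2\epsilon/n^2\}$.

### 4.2 Convergence of the adaptive RJ-MCMC algorithm

We use the four assumptions of Basu et al. in the following form.

**Assumption 4.1.** Each function $\mu\mapsto c(u_{1i},u_{2i}\mid h(R_i+\mu))$ is positive and bounded above on $D$.

**Assumption 4.2.** The density $\pi_0$ is bounded above.

**Assumption 4.3.** The proposals are uniformly bounded: there are constants with $0<q_0\le q_\gamma(z\mid y)\le q_1<\infty$ for all $\gamma\in\mathcal Y$ and all grow and prune moves within $\mathcal S$.

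**Assumption 4.4.** Every tree has at most $n$ leaves, and every non-trivial tree admits a prune move.

Assumption 4.4 holds because leaves are non-empty. Assumption 4.3 holds exactly when $D$ has finite diameter $\ell$. Indeed, a Gaussian density is not bounded away from zero on an unbounded set. Conversely, if $\ell<\infty$, then $v_I^\eta\le\ell^2/2$. The variances then lie in a compact subset of $(0,\infty)$, and each normal density is evaluated within $\ell$ of its mean.

Basu et al. write "uniformly bounded" without displaying the lower bound. Their argument uses it, since it bounds ratios with proposal densities in the denominator. Proposition 4.1 below shows that it cannot be omitted.

We write $\|\nu\|_{TV}=\sup_A|\nu(A)|$.

**Theorem 4.1.** *Under Assumptions 4.1–4.4 there are constants $B<\infty$ and $\vartheta\in(0,1)$ with the following properties.*

1. *(Diminishing adaptation.) Along every trajectory and for every $\eta>\eta_0$,*
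$$\sup_{s\in\mathcal S}\|\mathcal K_{\Gamma^{\eta+1}}(s;\cdot)-\mathcal K_{\Gamma^\eta}(s;\cdot)\|_{TV}\le\frac{B}{\eta+1}.$$
2. *(Containment.) For every $N\in\mathbb N$,*
$$\sup_{s\in\mathcal S,\ \gamma\in\mathcal Y}\|\mathcal K_\gamma^N(s;\cdot)-\pi\|_{TV}\le(1-\vartheta)^{\lfloor N/n\rfloor}.$$

*Proof.* See Appendix A. ∎

This contains Theorem 4.1 of Basu et al. That theorem asserts convergence to zero in probability in part 1. In part 2 it asserts, for each $\iota>0$, a single $N(\iota)$ that makes the distance at most $\iota$ for all $s$ and $\gamma$. For kernels that preserve $\pi$, parts 1 and 2 imply that the law of the adaptive chain converges to $\pi$ in total variation from every starting state (Roberts and Rosenthal 2007, Theorem 1).

**Proposition 4.1.** *Suppose that Assumptions 4.1, 4.2 and 4.4 hold but Assumption 4.3 fails, so that $D$ is unbounded. Then for every $\gamma$ and every $N$,*
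$$\sup_{s\in\mathcal S}\|\mathcal K_\gamma^N(s;\cdot)-\pi\|_{TV}=1.$$

*Proof.* See Appendix B. ∎

For example, take a standard normal $\pi_0$ and a Gaussian copula with link $h=\frac12\tanh$. The copula density is bounded above and away from zero on every square $[\delta,1-\delta]^2$, and the prior and the proposals are bounded above. Yet part 2 fails. The theorem is therefore false if Assumption 4.3 is read as an upper bound only.

## 5 Conclusion

Both convergence conditions follow from the form of the accepted density. Given the other three assumptions, our proof covers every case in which the conclusion of Basu et al. is true, namely those with bounded $D$. These include the Gaussian, Student-t, Clayton, Gumbel and Frank models of their paper once the normal leaf prior is truncated to a bounded interval, however wide. Assumption 4.1 then follows from continuity.

With an untruncated normal prior the uniform statement is false. This does not show that the adaptive chain fails to converge. We leave that question open; it calls for stability arguments such as those of Saksman and Vihola (2010).

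## Appendix A: Analysis of the RJ-MCMC step

### A.1 Density of an accepted move

Suppose that a grow or prune move has picked $T^*\in\mathcal T$. By (1), the density of proposing and accepting values $z$ with entries in $D$ is
$$a_\gamma(z)=q_\gamma(z\mid y)\,\alpha_\gamma=f^*(z)\,\min\left\{\frac{q_\gamma(z\mid y)}{f^*(z)},\ \rho\,\frac{q_\gamma(y\mid z)}{f(y)}\right\}.\tag{3}$$

This formula confirms that $\pi\mathcal K_\gamma=\pi$. Under $\pi$, a grow move and its reverse both have flow
$$\min\left\{\frac{p_{\rm G}w(T)}{n_L(T)}f(y)q_\gamma(z\mid y),\ \frac{p_{\rm P}w(T^*)}{n_P(T^*)}f^*(z)q_\gamma(y\mid z)\right\}\lambda(dT^*)\,dy\,dz,$$
up to a common factor from the normalisation and the untouched leaves. Change and swap preserve $\pi$ by construction.

### A.2 Proof of Ergodicity

**Lemma A.1.** *There are constants $b\in(0,1]$ and $L<\infty$ such that, for all grow and prune moves within $\mathcal S$ and all $\gamma,\gamma'\in\mathcal Y$,*
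$$\text{(i)}\quad a_\gamma\ge b f^*,\qquad\qquad\text{(ii)}\quad a_{\gamma'}\ge e^{-L\|\gamma-\gamma'\|_\infty}\,a_\gamma.$$

*Proof.* (i) There are finitely many densities $f_I$, each bounded by Assumptions 4.1 and 4.2. Hence $f,f^*\le F$ for some constant $F$. The factor $\rho$ depends only on the shapes of the two trees and their partitions of $\{1,\dots,n\}$. It therefore takes finitely many values, and $\rho\ge\rho_0$ for some $\rho_0\in(0,1]$. Both entries of the minimum in (3) are at least $b=\rho_0q_0/F$. Integrating gives $b\le\int a_\gamma\le1$.

(ii) For $|x-m|\le\ell$ and $v\ge v_-$, the normal density satisfies
$$\left|\frac{\partial}{\partial v}\log\mathcal N(x;m,v)\right|=\left|\frac{(x-m)^2}{2v^2}-\frac1{2v}\right|\le\frac L2,\qquad L=\frac{\ell^2}{v_-^2}+\frac1{v_-}.$$
Each proposal density has at most two such factors. Replacing $\gamma$ by $\gamma'$ thus multiplies each entry of the minimum in (3) by at least $e^{-L\|\gamma-\gamma'\|_\infty}$. ∎

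*Proof of Theorem 4.1.*

**Diminishing adaptation.** Put $t=L\|\gamma-\gamma'\|_\infty$ and take a measurable set $A$ with $s\notin A$. Only accepted moves contribute to $\mathcal K_\gamma(s;A)$, and $\gamma$ enters only through $a_\gamma$. By (ii),
$$\mathcal K_{\gamma'}(s;A)\ge e^{-t}\mathcal K_\gamma(s;A)\ge\mathcal K_\gamma(s;A)-t.$$
Exchanging $\gamma$ and $\gamma'$, and taking complements for sets that contain $s$, we obtain $\|\mathcal K_\gamma(s;\cdot)-\mathcal K_{\gamma'}(s;\cdot)\|_{TV}\le t$.

In (2), $v_I^\eta$ is an average of numbers in $[0,\ell^2/2]$. The terms added at iteration $\eta+1$ make up a fraction $2/(\eta+1)$ of the new total, so the average moves by at most $\ell^2/(\eta+1)$. Hence $\|\Gamma^{\eta+1}-\Gamma^\eta\|_\infty\le2.4^2\ell^2/(\eta+1)$, and part 1 holds with $B=2.4^2\ell^2L$.

**Containment.** Fix $\gamma$, and let $G$ and $P$ be the Markov kernels of the grow and prune moves. Let $\phi$ be the law of a trivial tree whose value has density $f_{\{1,\dots,n\}}$. Since $P$ fixes trivial trees, $\phi P=\phi$.

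Suppose that $s$ has $k\ge2$ leaves. By (i), $P$ reduces the number of leaves by one with probability at least $b$, and $P(s;\cdot)\ge b\phi$ when $k=2$. Thus $P^{k-1}(s;\cdot)\ge b^{k-1}\phi$. As $k\le n$ and $\phi P=\phi$, it follows that $P^{n-1}(s;\cdot)\ge b^{n-1}\phi$.

After a step of $G$, a non-trivial tree is still non-trivial. By (i), a trivial tree becomes non-trivial with probability at least $\beta b$. Therefore, for every $s\in\mathcal S$,
$$\mathcal K_\gamma^n(s;\cdot)\ \ge\ p_{\rm G}\,p_{\rm P}^{\,n-1}\,GP^{n-1}(s;\cdot)\ \ge\ \vartheta\phi,\qquad\vartheta=\beta\,p_{\rm G}\,p_{\rm P}^{\,n-1}b^n.$$

We finish with Doeblin's argument. Write $\mathcal K_\gamma^n=\vartheta\phi+(1-\vartheta)Q$, where $Q$ is a Markov kernel. If $\nu$ is a difference of two probability measures, then $\nu\mathcal K_\gamma^n=(1-\vartheta)\nu Q$. Markov kernels do not increase $\|\nu\|_{TV}$, so each block of $n$ steps multiplies it by at most $1-\vartheta$. Taking $\nu=\delta_s-\pi$ proves part 2. ∎

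## Appendix B: Unbounded leaf values

This appendix is not needed for Theorem 4.1. The obstruction is the one that prevents uniform ergodicity of random walk Metropolis on an unbounded space (Mengersen and Tweedie 1996).

*Proof of Proposition 4.1.* Let $\bar\gamma=\max_I\gamma_I$, and start the chain at the trivial tree $s_x$ with value $x\in D\setminus\{0\}$. Each step proposes at most two values. Each of them is a convex combination of current values plus a centred normal variable of variance at most $\bar\gamma$. After $N$ steps, all leaf values therefore lie within $\sqrt{\bar\gamma}\sum_{r=1}^{2N}|\xi_r|$ of $x$, where the $\xi_r$ are the standard normal variables that drive the proposals.

Let $A_x=\{(T,M):\max_j|\mu_j|\le|x|/2\}$. Markov's inequality gives
$$\mathcal K_\gamma^N(s_x;A_x)\le\frac{4N\sqrt{\bar\gamma}}{|x|}.$$
As $|x|\to\infty$ within $D$, this bound tends to $0$, while $\pi(A_x)\to1$. ∎
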